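\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\msC}{\mathscr{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\re}{Re}

\title{\bf On the local complexity of finding\\ the nearest ill-posed input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small {\bf Abstract.}
Computing a complex conic condition number $\msC$ is NP-hard. We give a randomized algorithm that approximates the nearest ill-posed input, for ill-posed varieties of any codimension $m$, and we analyze it under complex Gaussian noise. Its cost counts exact real operations and intersections of the variety with $m$-planes. For centered data the cost is polynomial in the dimension and the degree. Around a unit base point $\bar x$, with noise level uniform in $[\sigma,2\sigma]$ and failure probability $\beta$, it is a polynomial times $\exp\big(O((m+(\sigma\msC(\bar x))^{-2})/\beta)\big)$. For hypersurfaces given by a black box, and small $\beta$ and $\sigma$, this exponent is optimal up to a constant factor.}
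\end{quote}

\section{Introduction}

In 1988 J.~Demmel~\cite{Demmel} began the probabilistic study of the condition numbers
$$
\msC(x)=\frac{\|x\|}{\delta(x)},\qquad \delta(x):=\mathrm{dist}(x,\Sigma),
$$
where $\Sigma$ is an algebraic cone of ill-posed inputs. His average analysis was followed by a smoothed analysis~\cite{BCL06,BCL08}, in the sense of Spielman and Teng~\cite{ST}. F.~Cucker and T.~Krick~\cite{CK} then proposed {\em local analysis}. One perturbs a base point $\bar x$ and, rather than maximizing over $\bar x$, looks for a bound in terms of $\msC(\bar x)$ and the noise level $\sigma$.

A standard reason for treating $\msC(x)$ as a random variable is that it is hard to compute (see~\cite{Renegar} and~\cite[\S1.1]{BCL06}). For instance, take a graph with edge set $E$ and clique number $\omega$, and let $\Sigma$ be the complex quartic $z_0^4=\sum_{ij\in E}z_i^2z_j^2$. The Motzkin--Straus theorem~\cite{MS} gives
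$$
\msC(1,0,\dots,0)^2=1+\sqrt{(1-1/\omega)/2},
$$
so computing $\msC$ is NP-hard.

In this paper we apply local analysis to the cost of this computation. Let $\Sigma\subset\C^n$ be a cone of pure codimension $m$ and degree $d$, and let $p(x)$ be its nearest point to $x$. The task is to
\begin{equation}\label{eq:task}
\text{find $q\in\Sigma$ such that }\|q-p(x)\|\le\e\,\delta(x).
\end{equation}
This also gives $\msC(x)$ within a factor $1+\e$. We access $\Sigma$ through {\em probes}. A probe intersects $\Sigma$ with an affine subspace of dimension $m$ and returns the $d$ points found, with their tangent spaces. For a hypersurface, this means solving one equation of degree $d$ in one variable and evaluating gradients. The {\em cost} is the number of probes and exact real operations.

Let $x$ be a complex Gaussian vector with center $\bar x$ and noise level $\sigma$. For $\e,\beta\in(0,\frac12]$ put
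\begin{equation}\label{eq:Pi}
\Pi:=\frac{nd}{\beta}\,\ln\Big(2+\frac1\e+\frac{\|\bar x\|}{\sigma}\Big).
\end{equation}
Theorems~\ref{thm:smoothed} and~\ref{thm:local} show that one algorithm, which is not given $\bar x$, solves~\eqref{eq:task} with probability at least $1-\beta$ within the following costs. All implied constants are universal.
\begin{description}
\item[(A)] {\em Average analysis.} If $\bar x=0$, the cost is $\Pi^{O(1)}$, for every $\Sigma$ and in every codimension.
\item[(S)] {\em Smoothed analysis.} If $\|\bar x\|=1$, the cost is $\Pi^{O(1)}\exp(O(1/\sigma^2))$.
\item[(L)] {\em Local analysis.} If $\|\bar x\|=1$ and the noise level is drawn uniformly from $[\sigma,2\sigma]$, the cost is
$$
\Pi^{O(1)}\exp\bigg(O\Big(\frac1\beta\Big(m+\frac1{\sigma^2\msC(\bar x)^2}\Big)\Big)\bigg).
$$
\end{description}
Thus, for fixed $m$ and $\beta$ and a noise level drawn as in {\bf (L)}, the cost is polynomial whenever $\sigma\msC(\bar x)\ge1$, however small $\sigma$ is. This includes noisy observations of a point of $\Sigma$, for which $p(x)$ is the maximum likelihood estimate. Moreover, if $\bar x\in\Sigma$, the cost is $\Pi^{O(1)}$ in every codimension at all noise levels below a threshold depending on $\Sigma$, $\bar x$ and $\beta$.

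For hypersurfaces given by a black box, and small $\beta$ and $\sigma$, Theorem~\ref{thm:lower} shows that no algorithm improves the exponent in {\bf (L)} by more than a constant factor. It also shows that the random noise level in {\bf (L)} cannot be replaced by a fixed one, and that no smoothed bound polynomial in $n$, $d$ and $1/\sigma$ exists in this model. So local analysis detects a polynomial regime that smoothed analysis cannot. Note the contrast with~\cite{CK}, where the local bound is largest at ill-posed base points. For our problem it is smallest there.

The usual algebraic approach to nearest points computes all critical points of the distance. Their number, the Euclidean distance degree of Draisma et al.~\cite{DHOST}, is exponential in $n$ already for a general cubic hypersurface. For real varieties defined by quadrics, Cifuentes et al.~\cite{CAPT} prove that a semidefinite relaxation is exact for data sufficiently close to a regular point. The bounds {\bf (A)}, {\bf (S)} and {\bf (L)} need no regularity, and they involve $\Sigma$ only through $n$, $m$, $d$ and $\msC(\bar x)$.

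Our proofs use several known ideas. We sample $\Sigma$ by random linear sections, as Breiding and Marigliano~\cite{BM} do. Gaussian integrals over $\Sigma$ are controlled by a weighted form of Huisken's monotonicity formula~\cite{Huisken}; see also Brendle and Hung~\cite{BH}. Lemma~\ref{lem:moment} is a moment version of Klartag's theorem on tubes~\cite{Klartag}. A list of candidates is kept short by near-orthogonality, as in Goldreich and Levin~\cite{GL}. The hard instances are modeled on Nazarov's random polytopes~\cite{Nazarov}. What ties these together is a quantity $W(x,t)\ge1$ that governs the cost (Theorem~\ref{thm:fixed}) and has mean at most $d$ for centered data (Proposition~\ref{prop:W}).

The degree of our polynomial bounds is of the order of $10^4$, and we do not analyze round-off. We also need complex data, and a real analogue of {\bf (A)} is not to be expected. Indeed, the real quartic cone $\sum_i(z_i^2-z_0^2)^2+(\sum_i a_iz_i)^4=0$ is $\{0\}$, so that $\msC\equiv1$, unless the integers $a_i$ admit a partition into two parts of equal sum. If they do, it contains a line, and $\msC(x)\ge1+\Omega(1/n)$ for most $x$.

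\section{Notations and preliminaries}\label{sec:prelim}

We endow $\C^n$ with the product $\langle u,v\rangle=\sum u_i\bar v_i$. The distribution $N(\bar x,\sigma^2\Id)$ has density $(\pi\sigma^2)^{-n}e^{-\|x-\bar x\|^2/\sigma^2}$, and $g$ denotes a vector with distribution $N(0,\Id)$.

In this section $\Sigma\subset\C^n$ is any affine variety of degree $d$ and pure dimension $k=n-m$, with $1\le m<n$. Integrals over $\Sigma$ refer to the $2k$-dimensional volume on its regular points. At such a point $q$, let $P_q$ and $P_q^\perp$ be the orthogonal projections onto the tangent and normal spaces. For $y\in\C^n$ and $t>0$, define a measure on $\Sigma$ and its total mass by
$$
d\mu_{y,t}(q):=(\pi t)^{-k}e^{-\|q-y\|^2/t}\,dq,\qquad \Theta(y,t):=\mu_{y,t}(\Sigma).
$$

We use three classical facts, for which see~\cite{Chirka}. Integration over $\Sigma$ is a closed current. The volume of $\Sigma$ in any ball of radius $r$ is at most $d\,\pi^kr^{2k}/k!$. This volume is at least $\pi^kr^{2k}/k!$ if the center lies on $\Sigma$. The last two facts give
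\begin{equation}\label{eq:lelong}
\Theta(y,t)\le d\quad(y\in\C^n),\qquad \Theta(p,t)\ge1\quad(p\in\Sigma).
\end{equation}

\begin{lemma}\label{lem:mono}
Let $p\in\Sigma$, $v\in\C^n$, $f(q)=e^{\re\langle q-p,v\rangle}$ and $G(t)=\int f\,d\mu_{p,t}$. Then
$$
G'(t)=\int\Big(\frac{\|P_qv\|^2}{4}+\frac{\|P_q^\perp(q-p)\|^2}{t^2}\Big)f\,d\mu_{p,t}.
$$
Hence $G$ is nondecreasing, $G\ge1$, and $\Theta(y,t)\ge e^{-\|y-p\|^2/t}$ for all $y\in\C^n$.
\end{lemma}

\begin{proof}
A complex submanifold is minimal, so its Laplacian $\Delta_\Sigma$ is the trace of the ambient Hessian over the tangent space. With $h$ the density of $\mu_{p,t}$, this yields
$$
\partial_th=\tfrac14\Delta_\Sigma h+t^{-2}\|P_q^\perp(q-p)\|^2h,\qquad \Delta_\Sigma f=\|P_qv\|^2f .
$$
We have $\int_\Sigma(f\Delta_\Sigma h-h\Delta_\Sigma f)=0$, because $\Sigma$ defines a closed current of polynomial volume growth and $h$ has Gaussian decay. The formula for $G'$ follows. As $t\to0$ we have $G(t)-\Theta(p,t)\to0$, so $G\ge1$ by~\eqref{eq:lelong}. Finally, for $v=2(y-p)/t$ one has $\Theta(y,t)=e^{-\|y-p\|^2/t}G(t)$.
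\end{proof}

Our analysis rests on the quantity
\begin{equation}\label{eq:W}
W(x,t):=e^{\delta(x)^2/t}\,\Theta(x,t)=\int e^{2\re\langle q-p,\,x-p\rangle/t}\,d\mu_{p,t}(q),
\end{equation}
where $p$ is any nearest point to $x$. It is at least $1$, with equality when $\Sigma$ is linear. Since $\|q-x\|\ge\delta(x)$ on $\Sigma$, the function $t\mapsto t^kW(x,t)$ is nondecreasing.

The next lemma collects known properties of the nearest point map (compare~\cite{QML}).

\begin{lemma}\label{lem:proj}
On an open set $U\subset\C^n$ of full measure, the nearest point $p(x)$ is unique, is a regular point of $\Sigma$, and depends smoothly on $x$. The real derivative $Dp(x)$ has the eigenvalue $0$ with multiplicity $2m$. Its other eigenvalues are $1/(1\pm\kappa_i)$, $i=1,\dots,k$, with $0\le\kappa_i<1$.
\end{lemma}

\begin{proof}
The function $\delta(x)^2-\|x\|^2$ is concave and semialgebraic, hence smooth off a closed null set. There the nearest point is unique, and $\nabla\delta^2=2(x-p(x))$.

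If $p$ is nearest to $x$, then $\re\langle\cdot,x-p\rangle\le0$ on the tangent cone of $\Sigma$ at $p$. This is a complex cone of dimension $k$, so it is orthogonal to $x-p$. Thus $x$ lies in an affine subspace of dimension at most $m$ determined by $p$. The singular locus has dimension less than $k$, so the points with a singular nearest point form a semialgebraic set of real dimension at most $2n-2$. We discard its closure.

Let $S$ be the Weingarten map at $p(x)$ for the normal vector $x-p(x)$. Differentiating the normality condition gives $(\Id-S)Dp=P_{p(x)}$. So $\Id-S$ is invertible on the tangent space, and it is positive semidefinite by minimality of the distance. The second fundamental form is complex bilinear, so $S$ anticommutes with multiplication by $i$. Its eigenvalues therefore come in pairs $\pm\kappa_i$.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $T>0$. For $y\in\C^n$, $p\in\Sigma$ and $0\le a<1/T$,
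$$
\E\,\delta(y+\sqrt Tg)^2\le\delta(y)^2+mT,\qquad \E\,e^{a\delta(p+\sqrt Tg)^2}\le(1-aT)^{-m}.
$$
\end{lemma}

\begin{proof}
Let $u=\delta^2$. On $U$ we have $\|\nabla u\|^2=4u$ and $\frac14\Delta u=n-\frac12\,\mathrm{tr}\,Dp\le m$. The singular part of the Hessian of a concave function is nonpositive, so $\frac14\Delta u\le m$ as distributions on $\C^n$. The density of $y+\sqrt sg$ solves $\partial_s=\frac14\Delta$, and the first bound follows.

Likewise $\frac14\Delta e^{bu}\le(bm+b^2u)e^{bu}$ for $b\ge0$. Put $b(s)=a/(1-aT+as)$ and $J(s)=\E\,e^{b(s)u(p+\sqrt sg)}$. This is finite because $u(p+z)\le\|z\|^2$ and $sb(s)<1$. As $b'=-b^2$, we get $J'\le mbJ$. Now use $J(0)=1$, $b(T)=a$ and $\int_0^Tb=-\ln(1-aT)$.
\end{proof}

Our algorithms perform at unit cost real arithmetic, comparisons, square roots, exponentials, logarithms, and uniform or Gaussian draws. They also make probes, always at random subspaces, which almost surely meet $\Sigma$ transversally in $d$ regular points.

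\section{The case of a fixed input}

From now on $0\in\Sigma$. The algorithm {\sf Nearest}, described below, has one integer parameter $\ell$. Its guarantee for a given input is the following.

\begin{theorem}\label{thm:fixed}
There are universal constants $\ell_0,c_0$ with the following property. Let $\ell\ge\max\{\ell_0,nd\}$ and $x\notin\Sigma$. Then {\sf Nearest} returns a point $q\in\Sigma$ at cost at most $\ell^{c_0}$. If
\begin{equation}\label{eq:hyp}
W(x,t)\le\ell^2\qquad\text{for all } t\in[2^{-\ell}\|x\|^2,\|x\|^2],
\end{equation}
then $\|q-x\|\le\delta(x)+2^{-\ell/3}\|x\|$ with probability at least $1-1/\ell$.
\end{theorem}

Put $A:=\ell^2$, $L:=\ln A$ and $H:=e(k+1)d$. For $\ell$ as in the theorem we have $n,d,H\le A$. We first need a way to sample from $\mu_{y,t}$.

\begin{lemma}\label{lem:sample}
There is a routine ${\sf Sample}(y,t)$, using one probe and $O(n^3+d)$ operations, that returns either nothing or a regular point of $\Sigma$ with its tangent space. It returns a point of a Borel set $B$ with probability $\mu_{y,t}(B)/H$.
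\end{lemma}

\begin{proof}
Use the coordinate $z=(q-y)/\sqrt t$ and embed $\C^n$ in $\mathbb P^n$. Probe $\Sigma$ with the $m$-plane spanned by $m+1$ independent standard Gaussian vectors of $\C^{n+1}$. By Crofton's formula, the intensity of the $d$ intersection points is the Fubini--Study volume on $\Sigma$ divided by $\pi^k/k!$. With respect to Euclidean volume in the coordinate $z$, this intensity is
$$
\frac{k!}{\pi^k}\,\frac{1+\|P_q^\perp z\|^2}{(1+\|z\|^2)^{k+1}} .
$$
Choose one of the $d$ points uniformly, and return it with probability
$$
\frac{e^{-\|z\|^2}(1+\|z\|^2)^{k+1}}{e\,(k+1)!\,(1+\|P_q^\perp z\|^2)} .
$$
This is at most $1$, since $s^{k+1}\le(k+1)!\,e^s$ for $s\ge0$. The output has density $\pi^{-k}e^{-\|z\|^2}/H$.
\end{proof}

For a regular point $q$, let $\pi_q:=q+P_q(x-q)$ be the projection of $x$ onto the affine tangent space at $q$.

\medskip\noindent
{\bf Algorithm {\sf Nearest}.} Start with the list $Y=\{x\}$. For $t=2^{-i}\|x\|^2$, $i=0,\dots,\ell$, do the following.
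\begin{enumerate}
\item {\em Branch.} For each $y\in Y$, repeat $A^{2600}$ times: draw $s$ uniformly in $[t/2,t]$ and call ${\sf Sample}(y,s)$. If it returns $q$, make $\pi_q$ a candidate.
\item {\em Score.} For each candidate $y$, call ${\sf Sample}(y,t)$ a total of $A^{2700}$ times. Let $\hat S(y)$ be the average of $He^{(\|q-y\|^2-\|q-x\|^2)/2t}$ over these calls, where a call that returns nothing counts as $0$.
\item {\em Prune.} Go through the candidates by decreasing $\hat S$. Keep one if it is at distance at least $12\sqrt{tL}$ from all those already kept. Stop if $A^{35}$ have been kept. The kept candidates form the new list $Y$.
\end{enumerate}
Among $0$ and all points returned by {\sf Sample}, output the one closest to $x$.
\medskip

Fix a nearest point $p$ to $x$, and write $w=x-p$ and $\delta=\|w\|$. The next lemma shows that branching shrinks the distance to $p$ with inverse polynomial probability.

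\begin{lemma}\label{lem:branch}
Suppose $W(x,t)\le A$ and $\|y-p\|^2\le648\,tL$. Then each repetition in Step~1 at $y$ produces a candidate within distance $\sqrt{32\,tL}$ of $p$ with probability at least $A^{-2597}$.
\end{lemma}

\begin{proof}
Let $f(q)=e^{\re\langle q-p,w\rangle/t}$ and $G(s)=\int f\,d\mu_{p,s}$. By Lemma~\ref{lem:mono} and~\eqref{eq:W}, for $s\le t$,
$$
\int f^2\,d\mu_{p,s}\le W(x,t)\le A,\qquad 1\le G(s)\le\sqrt{dA}\le A .
$$
Since $\pi_q-p=P_qw+P_q^\perp(q-p)$ is an orthogonal decomposition, Lemma~\ref{lem:mono} also gives
$$
G'(s)\ge\frac1{4t^2}\int\|\pi_q-p\|^2f\,d\mu_{p,s}.
$$
Now $\int_{t/2}^tG'/G\le L$. So $G'(s)\le4LG(s)/t$ for at least half of the $s\in[t/2,t]$. Fix such an $s$ and let $B=\{q:\|\pi_q-p\|^2\le32\,tL\}$. Markov's inequality gives $\int_Bf\,d\mu_{p,s}\ge G(s)/2\ge\frac12$. By Cauchy--Schwarz, $\mu_{p,s}(B)\ge1/(4A)$.

We move the center from $p$ to $y$. From $2\|q-p\|^2-\|q-y\|^2=\|q-(2p-y)\|^2-2\|y-p\|^2$ and Cauchy--Schwarz,
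$$
\mu_{p,s}(B)^2\le\mu_{y,s}(B)\,e^{2\|y-p\|^2/s}\,\Theta(2p-y,s)\le\mu_{y,s}(B)\,A^{2592}\,d .
$$
By Lemma~\ref{lem:sample}, the probability in the statement is at least $(32HdA^{2594})^{-1}\ge A^{-2597}$.
\end{proof}

To study the scores, let $\phi_y(q):=(\pi t)^{-k/2}e^{-\|q-y\|^2/2t}$, a function in $L^2(\Sigma)$. The parallelogram law gives
\begin{equation}\label{eq:gram}
\int_\Sigma\phi_y\phi_z=e^{-\|y-z\|^2/4t}\,\Theta\Big(\frac{y+z}2,t\Big).
\end{equation}
Put $S(y):=e^{\delta^2/2t}\int_\Sigma\phi_x\phi_y$. Points near $p$ have a large value of $S$, and few well-separated points can have one.

\begin{lemma}\label{lem:score}
Suppose $W(x,t)\le A$.
\begin{enumerate}
\item[(i)] If $\|y-p\|^2\le32\,tL$, then $S(y)\ge A^{-16}$.
\item[(ii)] If $y_1,\dots,y_M$ are at mutual distances at least $12\sqrt{tL}$, and $S(y_j)\ge\frac12A^{-16}$ for all $j$, then $M<A^{35}$.
\item[(iii)] For each candidate $y$, we have $|e^{\delta^2/2t}\hat S(y)-S(y)|\le\frac14A^{-16}$ except with probability $16A^{-2666}$.
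\end{enumerate}
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:gram} and Lemma~\ref{lem:mono},
$$
t\ln S(y)\ge\frac{\delta^2}2-\frac{\|x-y\|^2}4-\Big\|\frac{x+y}2-p\Big\|^2=-\frac{\|y-p\|^2}2 .
$$
(ii) The squared $L^2$ norm of $e^{\delta^2/2t}\phi_x$ is $W(x,t)$. By Cauchy--Schwarz, \eqref{eq:gram} and~\eqref{eq:lelong},
$$
\tfrac14M^2A^{-32}\le A\int_\Sigma\Big(\sum_j\phi_{y_j}\Big)^2\le A^2(M+M^2A^{-36}).
$$
So $\frac14A^{-34}\le1/M+A^{-36}$, which fails for $M\ge A^{35}$ when $A>8$.

(iii) A call that returns $q$ contributes $H\phi_x(q)/\phi_y(q)$, and $q$ has density $\phi_y^2/H$. After multiplication by $e^{\delta^2/2t}$, each contribution has mean $S(y)$ and second moment $HW(x,t)\le A^2$. Apply Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The cost bound is clear from the description of the algorithm. Assume~\eqref{eq:hyp}. We claim that each stage starts with some $y\in Y$ satisfying $\|y-p\|^2\le648\,tL$. At the first stage this holds because $\delta\le\|x\|$.

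Suppose it holds at stage $t$. By Lemma~\ref{lem:branch}, except with probability $e^{-A^3}$, Step~1 produces a candidate $y^*$ with $\|y^*-p\|^2\le32\,tL$. There are at most $A^{2635}$ candidates, so the bound in Lemma~\ref{lem:score}(iii) holds for all of them except with probability $16A^{-31}$. By part~(i), every candidate ranked before $y^*$ then has $S\ge\frac12A^{-16}$. By part~(ii), Step~3 does not stop before reaching $y^*$. So either $y^*$ is kept or it lies within $12\sqrt{tL}$ of a kept candidate. The new list thus has a point within $18\sqrt{tL}$ of $p$, which is the claim for $t/2$.

At the last stage $\hat S(y^*)>0$, so some call ${\sf Sample}(y^*,t)$ returns a point $q$. We have
$$
\mu_{y^*,t}\{\|q-y^*\|>A\sqrt t\}\le e^{-A^2/2}\,2^k\,\Theta(y^*,2t)\le2^Ad\,e^{-A^2/2}.
$$
Hence $\|q-y^*\|\le A\sqrt t$, except with probability $A^{2701}2^Ae^{-A^2/2}$. In that case
$$
\|q-p\|\le2A\,2^{-\ell/2}\|x\|\le2^{-\ell/3}\|x\|
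$$
for $\ell_0$ large, and the output is at least as close to $x$ as $q$ is. For $\ell_0$ large, the exceptional probabilities over all stages add up to less than $1/\ell$.
\end{proof}

\section{The Gaussian case}

We now draw $x$ at random and let $\Sigma$ be a cone. Fix $\e,\beta\in(0,\frac12]$ and let $\Pi$ be as in~\eqref{eq:Pi}. We say that {\sf Nearest} {\em succeeds} if its output satisfies~\eqref{eq:task}. Probabilities refer to both $x$ and the random choices of the algorithm. Recall that the cost is at most $\ell^{c_0}$. In this section $c$ denotes a sufficiently large universal constant.

\subsection{Smoothed analysis}

Our first goal is the following theorem, which gives {\bf (A)} and {\bf (S)}.

\begin{theorem}\label{thm:smoothed}
Let $\Sigma\subset\C^n$ be an algebraic cone of degree $d$ and pure codimension $m$, $1\le m<n$. Let $x\sim N(\bar x,\sigma^2\Id)$. Then {\sf Nearest} succeeds with probability at least $1-\beta$ in each of the following cases:
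\begin{enumerate}
\item[(i)] $\bar x=0$ and $\ell\ge c\,\Pi$;
\item[(ii)] $\|\bar x\|=1$ and $\ell\ge c\,\Pi\,\beta^{-1}e^{2/\sigma^2}$.
\end{enumerate}
\end{theorem}

We measure how far $\Sigma$ is from looking like a cone with vertex $\bar x$ by
$$
\Lambda:=\frac1{\sigma^2}\,\sup_{\tau>0}\frac1\tau\bigg(\delta(x)^2-\frac{\delta\big(\bar x+(1+\tau)(x-\bar x)\big)^2}{(1+\tau)^2}\bigg)\ \ge0 .
$$
In particular, $\Lambda=0$ when $\bar x=0$. The key estimate is the next one.

\begin{proposition}\label{prop:W}
For $x\sim N(\bar x,\sigma^2\Id)$ and every $t>0$,
$$
\E\,\Theta(x,t)\le d\,\Big(\frac t{\sigma^2+t}\Big)^m,\qquad \E\big[W(x,t)\,e^{-\Lambda}\big]\le d .
$$
\end{proposition}

\begin{proof}
Section~\ref{sec:prelim} applies to all affine varieties, so we may translate and rescale to have $\bar x=0$ and $\sigma=1$. Completing the square,
$$
\|x\|^2+\frac{\|q-x\|^2}t=\frac{\|q\|^2}{1+t}+\frac{\|(1+t)x-q\|^2}{t(1+t)} .
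$$
By Fubini's theorem, for every measurable $\chi\ge0$,
$$
\E\big[\Theta(x,t)\,\chi((1+t)x)\big]=\Big(\frac t{1+t}\Big)^m\int\E\,\chi\big(q+\sqrt{t(1+t)}\,g\big)\,d\mu_{0,1+t}(q).
$$
Taking $\chi=1$ and using~\eqref{eq:lelong} gives the first bound.

Next take $\chi=e^{a\delta^2}$ with $a=1/(t(1+t)^2)$. Since $q\in\Sigma$, Lemma~\ref{lem:moment} bounds the inner expectation by $((1+t)/t)^m$. The right-hand side is therefore at most $d$. By the definition of $\Lambda$, we have $\chi((1+t)x)\ge e^{\delta(x)^2/t-\Lambda}$, and the second bound follows.
\end{proof}

For $x\in U$ and $0<\theta<1$, put $w(x):=x-p(x)$, $\Phi_\theta(x):=x-\theta w(x)$ and
$$
Z_\theta:=\big(2\theta\re\langle w(x),x-\bar x\rangle-\theta^2\delta(x)^2\big)/\sigma^2 .
$$

\begin{lemma}\label{lem:contract}
\begin{enumerate}
\item[(i)] If $y\in\Phi_\theta(U)$, then $y$ has a unique nearest point, and $\|q-y\|^2\ge\delta(y)^2+\theta\|q-p(y)\|^2$ for all $q\in\Sigma$.
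\item[(ii)] For $x\sim N(\bar x,\sigma^2\Id)$ we have $(1-\theta)^{2m}\,\E\,e^{Z_\theta}\le\Prob\{x\in\Phi_\theta(U)\}$.
\item[(iii)] With $\Gamma:=n+\|\bar x\|^2/\sigma^2$, we have $\Prob\{x\notin\Phi_\theta(U)\}\le5\theta\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y=\Phi_\theta(x)$ and $p=p(x)$. For $q\in\Sigma$ we have $2\re\langle q-p,w(x)\rangle\le\|q-p\|^2$. Hence
$$
\|q-y\|^2-\|p-y\|^2=\|q-p\|^2-2(1-\theta)\re\langle q-p,w(x)\rangle\ge\theta\|q-p\|^2 .
$$
This proves (i). It also shows that $y$ determines $p$, so $\Phi_\theta$ is injective. By Lemma~\ref{lem:proj}, the Jacobian of $\Phi_\theta$ is
$$
(1-\theta)^{2m}\prod_i\frac{1-(1-\theta)^2\kappa_i^2}{1-\kappa_i^2}\ge(1-\theta)^{2m}.
$$
The ratio of the Gaussian densities at $\Phi_\theta(x)$ and at $x$ is $e^{Z_\theta}$, so (ii) follows by a change of variables.

Finally, $|Z_\theta|\le\theta(2\delta(x)^2+\|x-\bar x\|^2)/\sigma^2$. Lemma~\ref{lem:moment} and $\delta(\bar x)\le\|\bar x\|$ give $\E|Z_\theta|\le3\theta\Gamma$. By (ii), the probability in (iii) is at most $2m\theta+\E|Z_\theta|\le5\theta\Gamma$.
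\end{proof}

\begin{proposition}\label{prop:success}
Let $x\sim N(\bar x,\sigma^2\Id)$, $\lambda\ge0$ and $\ell\ge c\,\Pi\,e^\lambda$. Then {\sf Nearest} fails with probability at most $\beta/2+\Prob\{\Lambda>\lambda\}$.
\end{proposition}

\begin{proof}
Put $\gamma=\beta/10$, $a=\sigma^2\gamma/(ed)$, $b=\sigma^2\Gamma/\gamma$ and $\theta=\gamma/(5\Gamma)$. For $c$ large, $\ell\ge\max\{\ell_0,nd,1/\gamma\}$ and
\begin{equation}\label{eq:ell}
\ln(b/a)\le\ell/5,\qquad 2^{-\ell/3}\sqrt{b/a}\le\theta\e^2/3,\qquad 6nd\,e^\lambda\le\gamma\ell .
\end{equation}
We exclude five events, each of probability at most $\gamma$.
\begin{enumerate}
\item $\delta(x)^2\le a$. By Lemma~\ref{lem:mono} this forces $\Theta(x,a)\ge1/e$. By Proposition~\ref{prop:W}, it has probability at most $eda/\sigma^2=\gamma$.
\item $\|x\|^2>b$. Use Markov's inequality.
\item $x\notin\Phi_\theta(U)$. Use Lemma~\ref{lem:contract}(iii).
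\item $\Lambda\le\lambda$, and $W(x,t)>\ell^2$ for some $t\in[e^{-\ell}b,b]$. As $t^kW(x,t)$ is nondecreasing, $W(x,\cdot)$ then exceeds $\ell^2/e$ at one of the points $be^{-j/n}$, $0\le j\le n\ell$. By Proposition~\ref{prop:W}, this has probability at most $(n\ell+1)\,e\,d\,e^\lambda/\ell^2\le\gamma$.
\item \eqref{eq:hyp} holds, but the conclusion of Theorem~\ref{thm:fixed} does not.
\end{enumerate}
Suppose that none of them occurs and that $\Lambda\le\lambda$. Then $a\le\delta(x)^2\le\|x\|^2\le b$ and $2^{-\ell}a\ge e^{-\ell}b$, so~\eqref{eq:hyp} holds. By Theorem~\ref{thm:fixed} and~\eqref{eq:ell}, the output satisfies $\|q-x\|\le(1+\theta\e^2/3)\,\delta(x)$. Lemma~\ref{lem:contract}(i) now gives $\theta\|q-p(x)\|^2\le\theta\e^2\delta(x)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
In case (i) we have $\Lambda=0$, and Proposition~\ref{prop:success} applies with $\lambda=0$.

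In case (ii), the density of $N(\bar x,\sigma^2\Id)$ with respect to $N(0,\sigma^2\Id)$ has second moment $e^{2/\sigma^2}$. By Cauchy--Schwarz, the failure probability is at most $e^{1/\sigma^2}$ times the square root of the failure probability for centered data. Apply (i) with $\beta^2e^{-2/\sigma^2}$ in place of $\beta$.
\end{proof}

\subsection{Local analysis}

When the base point is ill-conditioned, the factor $e^{2/\sigma^2}$ can be removed.

\begin{theorem}\label{thm:local}
Let $\Sigma$ be as in Theorem~\ref{thm:smoothed}, let $\|\bar x\|=1$, and put $\rho:=1/(\sigma\msC(\bar x))$. Then {\sf Nearest} succeeds with probability at least $1-\beta$ in each of the following cases:
\begin{enumerate}
\item[(i)] $x=\bar x+sg$, with $s$ uniform in $[\sigma,2\sigma]$ and independent of $g$, and
$$
\ell\ge c\,\Pi\,\exp\Big(\frac{132\,(m+\rho^2)}\beta\Big);
$$
\item[(ii)] $\bar x\in\Sigma$, $x=\bar x+\sigma g$ with $\sigma\le\sigma_0$, and $\ell\ge c\,\Pi$. Here $\sigma_0>0$ depends only on $\Sigma$, $\bar x$ and $\beta$.
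\end{enumerate}
\end{theorem}

Write $\psi(s):=\delta(\bar x+sg)^2$, which is locally Lipschitz in $s$. Let $\Lambda_s$ be the value of $\Lambda$ at $x=\bar x+sg$ for the noise level $s$. That is,
\begin{equation}\label{eq:Ls}
\Lambda_s=\sup_{\tau>0}\frac1{\tau s^2}\Big(\psi(s)-\frac{\psi((1+\tau)s)}{(1+\tau)^2}\Big).
\end{equation}
This can be large only if the distance to $\Sigma$ is large or drops quickly as the noise grows. The next lemma shows that this happens at few noise levels.

\begin{lemma}\label{lem:max}
If $s$ is uniform in $[\sigma,2\sigma]$ and independent of $g$, then $\Prob\{\Lambda_s>\lambda\}\le66\,(m+\rho^2)/\lambda$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
Note that $\delta(\bar x)=\rho\sigma$, so $\E\,\psi(s)\le\rho^2\sigma^2+ms^2$ for fixed $s$, by Lemma~\ref{lem:moment}. Apply Lemma~\ref{lem:contract}(ii) at noise level $s$ with $\theta=\frac12$. It gives $\E\,e^{Z}\le4^m$, where
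$$
Z=\frac{\psi'(s)}{2s}-\frac{\psi(s)}{4s^2}.
$$
By Jensen's inequality, the positive part of $Z$ satisfies $\E\,Z_+\le\ln(1+4^m)\le m\ln5$. Therefore
$$
\E\,\psi'(s)_+\le\frac{\rho^2\sigma^2}{2s}+4ms .
$$
Since $\psi\ge0$, the negative part of $\psi'$ satisfies $\int_\sigma^{4\sigma}\psi'_-\le\psi(\sigma)+\int_\sigma^{4\sigma}\psi'_+$. Hence
\begin{equation}\label{eq:var}
\E\int_\sigma^{4\sigma}\psi'_-\le31\,\sigma^2(m+\rho^2).
\end{equation}

Let $M(s):=\sup_{0<r\le s}\frac1r\int_s^{s+r}\psi'_-$. We treat $\tau\ge1$ and $\tau\le1$ separately in~\eqref{eq:Ls}, and use $1-(1+\tau)^{-2}\le2\tau$. This gives
$$
\Lambda_s\le\frac{2\psi(s)}{s^2}+\frac{M(s)}s .
$$
By Markov's inequality, the first term exceeds $\lambda/2$ with probability at most $4(m+\rho^2)/\lambda$. By F.~Riesz's one-sided maximal inequality, the set $\{s\in[\sigma,2\sigma]:M(s)>\alpha\}$ has length at most $\alpha^{-1}\int_\sigma^{4\sigma}\psi'_-$. Take $\alpha=\lambda\sigma/2$ and use~\eqref{eq:var}. The second term then exceeds $\lambda/2$ with probability at most $62(m+\rho^2)/\lambda$.
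\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
(i) Let $\lambda=132(m+\rho^2)/\beta$. Apply Proposition~\ref{prop:success} at each noise level $s\in[\sigma,2\sigma]$, noting that $\Pi$ decreases with the noise level. Then average over $s$ and use Lemma~\ref{lem:max}.

(ii) Fix $g$ and let $\xi(s)=\psi(s)/s^2$. As $\bar x\in\Sigma$, we have $0\le\xi\le\|g\|^2$. The function $\xi$ is bounded and semialgebraic, so its Puiseux expansion shows that $s\xi'(s)\to0$ as $s\to0$. By~\eqref{eq:Ls},
$$
\Lambda_s=\sup_{\tau>0}\frac{\xi(s)-\xi((1+\tau)s)}\tau .
$$
For $\tau\ge\|g\|^2$ the quotient is at most $1$. For $\tau\le\|g\|^2$ it is at most the supremum of $r|\xi'(r)|$ over $r\le(1+\|g\|^2)s$, which tends to $0$. So $\Prob\{\Lambda_s>2\}\to0$ as $s\to0$. Apply Proposition~\ref{prop:success} with $\lambda=2$.
\end{proof}

This proof does not use that $\Sigma$ is a cone or that $\|\bar x\|=1$. Theorem~\ref{thm:local} thus holds for every pure-dimensional affine variety through $0$ and every $\bar x$, with $\rho=\delta(\bar x)/\sigma$.

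\section{Optimality}

We now let $\Sigma$ be the zero set of a squarefree form $F$, so $m=1$, and we take $\bar x=(1,0,\dots,0)$. A {\em black-box algorithm} receives $x$, the noise level and all the parameters. It may evaluate $F$ exactly at adaptively chosen points, and all other computation and randomness is free. By interpolation, $O(nd^2)$ evaluations simulate a probe, so the following bound also applies to algorithms that make probes.

\begin{theorem}\label{thm:lower}
There are universal constants $c_1,R_0>0$ with the following property. Let $\rho\ge0$ and $0<\beta\le\frac1{128}$. Suppose that $R:=(1+\rho^2)/\beta\ge R_0$ and $0<\sigma\le R^{-3}$. Then there are $n,d\le2R^3$ and $s_0\in[\sigma,2\sigma]$ such that the following holds for every black-box algorithm making at most $e^{c_1R}$ evaluations.
\begin{enumerate}
\item[(i)] Let $x=\bar x+sg$ with $s$ uniform in $[\sigma,2\sigma]$. For some squarefree form $F$ of degree $d$ in $n$ variables with $\delta(\bar x)\le\rho\sigma$, the algorithm fails to estimate $\msC(x)$ within a factor $3$ with probability greater than $\beta$.
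\item[(ii)] Let $x=\bar x+s_0g$. For some such $F$, it fails with probability greater than $\frac13$.
\end{enumerate}
\end{theorem}

Part (i) matches the exponent in Theorem~\ref{thm:local}(i). With $\beta=\frac1{128}$ and $R=\sigma^{-1/3}$, it also rules out a smoothed bound polynomial in $n$, $d$ and $1/\sigma$. Part (ii) with $\rho=0$ shows that a particular noise level can be hard even at an ill-posed base point.

We set up the instances. Below, $o(1)$ refers to $R\to\infty$, uniformly in the other parameters, and $R_0$ is large. Put
$$
\eta=\frac{1+\rho}{10^5},\quad D=\Big\lfloor\Big(\frac\eta{48\beta}\Big)^2\Big\rfloor,\quad r=\sqrt D,\quad b=\eta r,\quad\omega=\frac\eta{16r},\quad N=\lceil R^3\rceil,
$$
and $n=N+1$, $d=D+1$. Then $b$ lies between two positive constant multiples of $R$, and
$$
D\le R^2,\qquad3\beta\le\omega\le4\beta,\qquad r\ge2\eta,\qquad\omega D=b/16,\qquad\omega\sqrt N\ge\max\{40\eta,\sqrt R\}.
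$$

Let $K(u,v)=(\langle u,v\rangle/N)^D$ on $\C^N$. Let $Q_0$ be the centered complex Gaussian form of degree $D$ with covariance $e^{-b/2}K$. Independently of $Q_0$, let
$$
Q_1(u)=\sum_{i=1}^M\Big(\frac{\langle u,a_i\rangle}r\Big)^D,\qquad M=\lceil e^{D-b}\rceil,
$$
where the $a_i\sim N(0,\Id/N)$ are independent. Then $Q_1$ is centered with covariance $\kappa K$, where $\kappa=MD!/D^D\le e^{-3b/4}$ by Stirling's formula.

With $\sigma'=\frac32\sigma$, and with $Q=Q_0$ or $Q=Q_0+Q_1$, we take
$$
F(z_0,z)=(z_1-\rho\sigma z_0)\big(z_0^D-Q(z/\sigma')\big).
$$
This form is almost surely squarefree, and its first factor ensures $\delta(\bar x)\le\rho\sigma$. Write $x=\bar x+\sigma'(y_0,y)$, and let $\mathcal B$ be the event
$$
\sqrt N\le\|y\|\le(1+\omega)\sqrt N,\qquad|y_0|\le4,\qquad|y_1-\tfrac23\rho|\ge50\eta .
$$

\begin{lemma}\label{lem:gap}
Fix $x$ satisfying $\mathcal B$. With probability $1-o(1)$, we have $\delta(x)\ge40\eta\sigma'$ when $Q=Q_0$, and $\delta(x)\le4\eta\sigma'$ when $Q=Q_0+Q_1$.
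\end{lemma}

\begin{proof}
The point $\bar x+\sigma'(u_0,u)$ lies on $\Sigma$ if and only if
$$
u_1=\tfrac23\rho(1+\sigma'u_0)\qquad\text{or}\qquad Q(u)=(1+\sigma'u_0)^D .
$$
Consider $(u_0,u)$ within distance $40\eta$ of $(y_0,y)$. Since $\sigma\le R^{-3}$, we have $\rho\sigma'|u_0|=o(1)$, so the first equation has no solution. Also $(1+\sigma'u_0)^D=1+o(1)$. Moreover $u$ lies in the ball $\Omega=\{\|u\|\le(1+2\omega)\sqrt N\}$, on which $K(u,u)\le e^{4\omega D}=e^{b/4}$.

For a form $f$ of degree $j$ on $\C^N$, the maximum of $|f|^2$ on a sphere centered at $0$ is at most $\binom{N-1+j}{j}\le(1+j)^N$ times its mean on that sphere. Taking $f=Q_0^N$ gives
$$
\E\max_\Omega|Q_0|^{2N}\le\big(N(1+ND)e^{-b/4}\big)^N .
$$
So $|Q_0|\le0.1$ on $\Omega$ with probability $1-o(1)$. This proves the first claim.

Call an index $i$ {\em good} if $r-\eta\le|\langle y,a_i\rangle|\le r$ and the component of $a_i$ orthogonal to $y$ has norm at least $\frac12$. These two conditions are independent. The variable $\langle y,a_i\rangle$ is complex Gaussian with variance in $[1,1.1]$, and $(r-\eta)^2\le D-\frac32b$. So each index is good with a probability between $\frac14e^{-D+3b/2}$ and $\frac12$. Hence a good index exists with probability $1-o(1)$.

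Condition on the first good index $i$ and on $a_i$, and let $Q_2$ be $Q_1$ without its $i$th term. The other $a_j$ remain independent, and their laws remain invariant under multiplication by unit scalars. The conditioning at most doubles their densities. Thus $\E|Q_2(u)|^2\le2\kappa e^{b/4}=o(1)$ on $\Omega$.

Consider the line $u(\zeta)=y+\zeta a_i/\|a_i\|^2$. On it, $\|u(\zeta)-y\|\le2|\zeta|$ and $\langle u(\zeta),a_i\rangle=\langle y,a_i\rangle+\zeta$. By subharmonicity, the maximum of $|Q_2(u(\zeta))|^2$ on $|\zeta|\le2\eta$ is at most $3$ times its mean on $|\zeta|=4\eta$. So $|Q_2(u(\zeta))|\le0.1$ for $|\zeta|\le2\eta$, with probability $1-o(1)$.

Choose a $D$th root of unity $\nu$ with $|r\nu-\langle y,a_i\rangle|\le\eta+\pi/r$. For $|h|\le\frac12$, define $\zeta$ by $\langle y,a_i\rangle+\zeta=r\nu(1+h/D)$. Then $|\zeta|\le\eta+4/r\le2\eta$, and the $i$th term of $Q_1$ equals $(1+h/D)^D$. Therefore
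$$
\big|(Q_0+Q_1)(u(\zeta))-(1+\sigma'y_0)^D-h\big|\le\big(e^{1/2}-\tfrac32\big)+0.2+o(1)<\tfrac12 .
$$
By Rouch\'e's theorem, $(Q_0+Q_1)(u(\zeta))=(1+\sigma'y_0)^D$ for some such $h$. This gives a point of $\Sigma$ within $4\eta\sigma'$ of $x$.
\end{proof}

\begin{lemma}\label{lem:info}
Fix $x$ and the noise level. For an algorithm making $T\le e^{b/8}$ evaluations, the laws of the output for $Q=Q_0$ and for $Q=Q_0+Q_1$ are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}
We may fix the random choices of the algorithm, and let it evaluate $Q$ rather than $F$. Forms of degree $D$ make up a Hilbert space with reproducing kernel $K$. By Gram--Schmidt, each evaluation is either redundant or reveals $\langle Q,f_j\rangle$. Here $f_j$ is a unit vector, orthogonal to the previous ones and determined by the previous answers.

Fix $Q_1$. Given the past, $\langle Q,f_j\rangle$ is complex Gaussian with variance $e^{-b/2}$ in both cases, and its mean is $0$ or $\langle Q_1,f_j\rangle$. By the chain rule, the Kullback--Leibler divergence of the first transcript from the second is $e^{b/2}\,\E\sum_j|\langle Q_1,f_j\rangle|^2$. In this expression the $f_j$ are generated with $Q=Q_0$, so they do not depend on $Q_1$. Its average over $Q_1$ is thus at most $e^{b/2}\kappa T\le e^{-b/8}$. Pinsker's and Jensen's inequalities finish the proof.
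\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $c_1$ so that $c_1R\le b/8$. For $x$ satisfying $\mathcal B$, Lemma~\ref{lem:gap} shows that the values of $\msC(x)$ in the two cases are, with probability $1-o(1)$, separated by a factor $10>3^2$. By Lemma~\ref{lem:info}, the two failure probabilities add up to at least $1-o(1)\ge0.8$. So in one of the two cases, and hence for some fixed $F$, the algorithm fails with probability at least $0.4\Prob(\mathcal B)$.

It remains to bound $\Prob(\mathcal B)$. Write $(y_0,y)=s'(g_0,g')$, where $s'=s/\sigma'\in[\frac23,\frac43]$ and $(g_0,g')$ is standard Gaussian. With probability at least $0.98$ we have $|g_0|\le3$, $|g'_1|\le3$ and $|\mathrm{Im}\,g'_1|\ge0.01$. Then $|y_0|\le4$ and
$$
|y_1-\tfrac23\rho|\ge\max\{\tfrac1{150},\tfrac23\rho-4\}\ge50\eta .
$$

In case (i), $s'$ is uniform on $[\frac23,\frac43]$. With probability $1-o(1)$ we have $0.9\le\|g'\|/\sqrt N\le1.1$. Given such a $g'$, the condition on $\|y\|$ holds with probability at least $\frac32\cdot\frac\omega{1.1}$. So $\Prob(\mathcal B)\ge\omega\ge3\beta$, and the failure probability exceeds $\beta$.

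In case (ii), take $s_0=\sigma'(1+\omega/2)$. Since $\omega\sqrt N\to\infty$, the condition on $\|y\|$ holds with probability $1-o(1)$. So $\Prob(\mathcal B)\ge0.9$, and the failure probability exceeds $\frac13$.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{BM} P.~Breiding and O.~Marigliano. Random points on an algebraic manifold. arXiv:1810.06271.
\bibitem{BH} S.~Brendle and P.-K.~Hung. Area bounds for minimal surfaces that pass through a prescribed point in a ball. {\em Geom. Funct. Anal.} 27 (2017), 235--239.
\bibitem{BCL06} P.~B\"urgisser, F.~Cucker and M.~Lotz. Smoothed analysis of complex conic condition numbers. {\em J. Math. Pures Appl.} 86 (2006), 293--309.
\bibitem{BCL08} P.~B\"urgisser, F.~Cucker and M.~Lotz. The probability that a slightly perturbed numerical analysis problem is difficult. {\em Math. Comp.} 77 (2008), 1559--1583.
\bibitem{Chirka} E.~M.~Chirka. {\em Complex Analytic Sets}. Kluwer, 1989.
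\bibitem{CAPT} D.~Cifuentes, S.~Agarwal, P.~A.~Parrilo and R.~R.~Thomas. On the local stability of semidefinite relaxations. arXiv:1710.04287.
\bibitem{CK} F.~Cucker and T.~Krick. On local analysis. arXiv:1905.08321.
\bibitem{Demmel} J.~Demmel. The probability that a numerical analysis problem is difficult. {\em Math. Comp.} 50 (1988), 449--480.
\bibitem{DHOST} J.~Draisma, E.~Horobe\c{t}, G.~Ottaviani, B.~Sturmfels and R.~R.~Thomas. The Euclidean distance degree of an algebraic variety. {\em Found. Comput. Math.} 16 (2016), 99--149.
\bibitem{GL} O.~Goldreich and L.~A.~Levin. A hard-core predicate for all one-way functions. {\em Proc. 21st STOC} (1989), 25--32.
\bibitem{Huisken} G.~Huisken. Asymptotic behavior for singularities of the mean curvature flow. {\em J. Differential Geom.} 31 (1990), 285--299.
\bibitem{Klartag} B.~Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. arXiv:1702.02315.
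\bibitem{MS} T.~S.~Motzkin and E.~G.~Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. {\em Canad. J. Math.} 17 (1965), 533--540.
\bibitem{Nazarov} F.~Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. {\em Lecture Notes in Math.} 1807 (2003), 169--187.
\bibitem{QML} Y.~Qi, M.~Micha{\l}ek and L.-H.~Lim. Complex best $r$-term approximations almost always exist in finite dimensions. arXiv:1711.11269.
\bibitem{Renegar} J.~Renegar. Is it possible to know a problem instance is ill-posed? {\em J. Complexity} 10 (1994), 1--56.
\bibitem{ST} D.~A.~Spielman and S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. {\em J. ACM} 51 (2004), 385--463.
\end{thebibliography}}

\end{document}
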